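# Separating point-masses from plane waves by Hermite moments: a sharp density threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hermite moments treat point-masses and plane waves alike. We ask whether they can separate a superposition of the two on $\mathbb R^q$, when the amplitudes are bounded and the locations and frequencies form unknown separated sets with upper densities at most $D_1$ and $D_2$. This is possible for all such superpositions if and only if $(2\pi)^qD_1D_2<1/4$. In that case a convex program, given the exact moments of degree less than $n^2$, recovers all terms up to radius $(1-\delta)\sqrt2\,n$ with exponentially small error, for any fixed $\delta>0$. No density condition is needed if one of the two sets has asymptotically negligible additive energy.

## 1. Introduction

An exposure of a star field is often crossed by interference fringes, and a micrograph of isolated cells may carry a periodic background. One part of such an image is sparse in space and the other is sparse in frequency. Neither part needs to be small, and neither lies on a grid.

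Chui and Mhaskar [4] used the Fourier invariance of the Hermite functions to construct one operator that locates point-masses from either spatial data or Fourier data (see also [5]). This suggests a question that does not seem to have been considered: *can Hermite moments process both kinds of data at once, when only their sum is observed?* In the ideal case the source is
$$
\sum_{x\in X}a_x\delta_x(u)+(2\pi)^{-q/2}\sum_{y\in Y}b_y e^{-iu\cdot y},\qquad u\in\mathbb R^q, \tag{1.1}
$$
where $X$, $Y$ and the coefficients are unknown. The plane waves cannot be treated as a small perturbation in the sense of [4]. Indeed, by the Poisson summation formula they may add up to point-masses.

We show that the Poisson formula gives the exact limit. For separated sets with upper densities at most $D_1,D_2$, and bounded coefficients, the two sums in (1.1) can always be told apart precisely when
$$
(2\pi)^qD_1D_2<\tfrac14 .
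$$
The computational scheme is to minimize an exponentially weighted total variation among all pairs of measures that fit the moments. The sources are then counted by thresholding the minimizer.

The closest earlier results are discrete in at least one variable, or probabilistic. For spikes and sinusoids on a finite cyclic group, uniqueness and $\ell^1$ recovery were studied by Donoho and Stark [7], Donoho and Huo [6], and Elad and Bruckstein [8]. From this line of work, which goes back to Logan [14], we take the comparison of mass on and off the support, and the use of Dirac combs as counterexamples. Off the grid, total variation recovery of a single component was analyzed by Candès and Fernandez-Granda [3], and our error norm is modelled on [2].

Fernandez-Granda, Tang, Wang and Zheng [10] separate off-grid sinusoids from spikes placed at random on the sampling grid, with random phases. Li and Chi [13] separate off-grid mixtures with random point spread functions. Randomness allows far more terms than any worst-case density condition can. Here both components are off the grid, nothing is random, and the constant is sharp in every dimension.

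Our use of additive energy is related to that of Aldahleh et al. [1] on finite groups. Their recovery condition involves the energy of one set and the cardinality of the other, while ours involves the two energies. Finally, Lev and Olevskii [12] describe the measures on the line with separated support and spectrum. Their theorem does not apply to the difference of two sources (1.1), whose supports need not be separated.

Section 2 formulates the problem, and Section 3 states the results. Section 4 contains the background and three lemmas, and Section 5 the proofs. Section 6 applies the results to counting and to minimum separation conditions. Section 7 records their limitations.

## 2. Problem statement

Let $q\ge1$ and $\mathcal Ff(y)=(2\pi)^{-q/2}\int f(x)e^{-ix\cdot y}dx$. The orthonormal Hermite functions $\psi_{\mathbf k}$, $\mathbf k\in\mathbb Z_+^q$, satisfy $\mathcal F\psi_{\mathbf k}=(-i)^{|\mathbf k|_1}\psi_{\mathbf k}$. For complex measures $\tau,\sigma$, the Hermite moments of $\tau+\mathcal F\sigma$ are therefore
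$$
h_{\mathbf k}(\tau,\sigma)=\int\psi_{\mathbf k}\,d\tau+(-i)^{|\mathbf k|_1}\int\psi_{\mathbf k}\,d\sigma .
$$
For an integer $n\ge2$, let $\mathcal H_n(\tau,\sigma)$ be the vector of these moments with $|\mathbf k|_1<n^2$. The problem is to recover $\tau$ and $\sigma$ individually from a vector $\mathbf d$ with
$$
\|\mathbf d-\mathcal H_n(\tau,\sigma)\|_{\ell^2}\le\varepsilon. \tag{2.1}
$$

A set is *$\eta$-separated* if its distinct points are at distance at least $\eta$. It is *separated* if this holds for some $\eta>0$. A *mixture* is a pair
$$
\tau=\sum_{x\in X}a_x\delta_x,\qquad \sigma=\sum_{y\in Y}b_y\delta_y,
$$
where $X,Y$ are nonempty separated sets, possibly infinite, and the coefficients are bounded. Zero coefficients are allowed.

We write $B_\rho=\{x:|x|\le\rho\}$. Cubes are half-open and parallel to the axes. The density of $X$ at scale $r$ and its upper Beurling density are
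$$
\mathcal D_r(X)=r^{-q}\sup_{Q\text{ of side }r}\#(X\cap Q),\qquad \mathcal D^+(X)=\limsup_{r\to\infty}\mathcal D_r(X).
$$
Let $E_\alpha(Z)$ be the number of quadruples in $Z^4$ with $|z_1+z_2-z_3-z_4|\le\alpha$. The *arithmetic density* of $X$ is
$$
\mathcal A_\alpha(X)=\alpha^q\sup_{Q\text{ of side }1/\alpha}E_\alpha(X\cap Q)^{1/3}.
$$
If $X$ is nonempty and $3\alpha$-separated, three points of such a quadruple determine the fourth. Hence
$$
\alpha^q\le\mathcal A_\alpha(X)\le\mathcal D_{1/\alpha}(X). \tag{2.2}
$$

## 3. Main results

For $\alpha,R>0$, put
$$
W(x)=\exp\left(-\sqrt{1+\alpha^2|x|^2}\right),\qquad W_R(x)=\exp\left(-\sqrt{1+\alpha^2\min(|x|,R)^2}\right).
$$

**Definition 3.1.** Given $\alpha,R,D_1,D_2>0$, $\varepsilon\ge0$ and data $\mathbf d$, a *minimizer* is a pair $(\tau^*,\sigma^*)$ that minimizes
$$
D_1^{-1/2}\int W_R\,d|\tau'|+D_2^{-1/2}\int W_R\,d|\sigma'|
$$
among all pairs of finite complex measures on $\mathbb R^q$ with $\|\mathbf d-\mathcal H_n(\tau',\sigma')\|_{\ell^2}\le\varepsilon$.

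The program is convex. Since $W_R$ is continuous and bounded away from zero, weak-* compactness gives a minimizer whenever the constraint can be met.

Let $U_x$ be the open ball of radius $\alpha$ about $x$, and let $d_X(u)=\min(1,\operatorname{dist}(u,X)/\alpha)$. For a finite $2\alpha$-separated set $X$, we measure errors in the norm
$$
\|\mu\|_X=\sum_{x\in X}W(x)\left(|\mu(U_x)|+\frac1\alpha\left|\int_{U_x}(u-x)\,d\mu(u)\right|\right)+\int d_X^2\,W_R\,d|\mu| . \tag{3.1}
$$
Its three parts control amplitudes, locations and spurious mass.

**Theorem 3.1.** *For $0<\kappa<1/2$ there is $C=C(q,\kappa)$ with the following property. Let*
$$
n\ge2,\qquad 0<\alpha\le1/C,\qquad R=\sqrt2\,n-C\alpha^{-1}\log n>0,
$$
*and let $X,Y\subset B_R$ be nonempty and $C\alpha$-separated. Assume that, for some $0<r\le1/(C\alpha)$,*
$$
\mathcal D_r(X)\le D_1,\qquad \mathcal D_r(Y)\le D_2,\qquad (2\pi)^qD_1D_2\le\kappa^2. \tag{3.2}
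$$
*Then for all finite complex measures $\tau,\sigma$ and all data satisfying (2.1), every minimizer obeys*
$$
D_1^{-1/2}\|\tau^*-\tau\|_X+D_2^{-1/2}\|\sigma^*-\sigma\|_Y\le C(\varepsilon+\theta), \tag{3.3}
$$
*where*
$$
\theta=D_1^{-1/2}\int_{\mathbb R^q\setminus X}W_R\,d|\tau|+D_2^{-1/2}\int_{\mathbb R^q\setminus Y}W_R\,d|\sigma| .
$$

In particular, if $\tau,\sigma$ are supported on $X,Y$ and $\varepsilon=0$, recovery is exact, whatever the sizes and phases of the coefficients.

**Theorem 3.2.** *There is $C=C(q)$ for which Theorem 3.1 remains true when (3.2) is replaced by*
$$
\mathcal A_\alpha(X)\le D_1,\qquad \mathcal A_\alpha(Y)\le D_2,\qquad D_1D_2\le1/C, \tag{3.4}
$$
*and $\varepsilon$ is replaced by $\alpha^{-q}\varepsilon$ on the right of (3.3).*

The next theorem answers the question of the introduction.

**Theorem 3.3.**

(a) *Let $(\tau,\sigma)$ be a mixture such that*
$$
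(2\pi)^q\mathcal D^+(X)\mathcal D^+(Y)<\tfrac14\qquad\text{or}\qquad \liminf_{\alpha\to0}\mathcal A_\alpha(X)\mathcal A_\alpha(Y)=0 .
$$
*There are $\alpha,D_1,D_2,C,C_1>0$, independent of $n$, such that the following holds for all large $n$. Take $\mathbf d=\mathcal H_n(\tau,\sigma)$, $\varepsilon=e^{-2n}$ and $R=\sqrt2\,n-C\alpha^{-1}\log n$. Then for $0\le\rho\le R$, every minimizer satisfies*
$$
\sum_{x\in X\cap B_\rho}\left(|\tau^*(U_x)-a_x|+\left|\int_{U_x}(u-x)\,d\tau^*(u)\right|\right)+|\tau^*|\Big(B_\rho\setminus\bigcup_{x\in X}U_x\Big)\le n^{C_1}e^{-\alpha(\sqrt2\,n-\rho)}. \tag{3.5}
$$
*The same bound holds for $\sigma^*$, $Y$ and $b_y$.*

(b) *Let $D_1,D_2>0$. The map $(\tau,\sigma)\mapsto(h_{\mathbf k}(\tau,\sigma))_{\mathbf k\in\mathbb Z_+^q}$ is injective on the mixtures with $\mathcal D^+(X)\le D_1$ and $\mathcal D^+(Y)\le D_2$ if and only if $(2\pi)^qD_1D_2<1/4$.*

The proof of (b) also shows that Theorem 3.1 is false for every $\kappa>1/2$. The radius $\sqrt2\,n$ is the natural limit in (3.5). By (4.1) below with $t$ small, a unit source at $|x|\ge(1+\delta)\sqrt2\,n$ changes $\mathcal H_n$ by only $O(e^{-c_\delta n^2})$.

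## 4. Background

**Constant convention.** The letter $c$ stands for a positive constant that depends on $q$ alone and may change at each occurrence. In particular, it does not depend on $C$ or on the parameter $K$ below. Since $n\ge2$, such constants can be absorbed into powers $n^c$.

### 4.1. Hermite functions

We use the following standard facts; see [11, Chapter 1]. Mehler's formula on the diagonal gives, for $t>0$,
$$
\sum_{|\mathbf k|_1<n^2}\psi_{\mathbf k}(x)^2\le e^{tn^2}\sum_{\mathbf k}e^{-t|\mathbf k|_1}\psi_{\mathbf k}(x)^2=\frac{\exp\big(tn^2-|x|^2\tanh(t/2)\big)}{(\pi(1-e^{-2t}))^{q/2}}. \tag{4.1}
$$
Let $\Pi_m$ be the orthogonal projection onto the span of the $\psi_{\mathbf k}$ with $|\mathbf k|_1=m$. Then $\mathcal F\Pi_m=(-i)^m\Pi_m$, and
$$
\|\partial^\beta\Pi_mg\|_\infty\le c(1+m)^c\|\Pi_mg\|_2,\qquad|\beta|\le2. \tag{4.2}
$$
The coherent states $\varphi_{a,b}(x)=\pi^{-q/4}e^{ib\cdot x-|x-a|^2/2}$ satisfy
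$$
g=(2\pi)^{-q}\iint\langle g,\varphi_{a,b}\rangle\varphi_{a,b}\,da\,db,\qquad \|\Pi_m\varphi_{a,b}\|_2^2=e^{-v}\frac{v^m}{m!}\le e^{-(\sqrt v-\sqrt m)^2}, \tag{4.3}
$$
where $v=(|a|^2+|b|^2)/2$. The last inequality follows from $m!\ge(m/e)^m$ and $\log u\le2(\sqrt u-1)$.

### 4.2. Preliminary results

We work under the hypotheses of Theorem 3.1 or Theorem 3.2, with $C\ge12$. Fix $1\le K\le C$ and put $s=K\alpha\le1$. The condition $R>0$ implies $\alpha\ge1/n$. In both theorems $D_1,D_2\ge\alpha^q$ and $D_1D_2\le1$. Hence
$$
n^{-q}\le D_1,D_2\le n^q,\qquad \#X,\ \#Y\le n^c. \tag{4.4}
$$
We use repeatedly that
$$
W(x+u)\le e^{\alpha|u|}W(x),\qquad |\partial^\beta W|\le c\alpha^{|\beta|}W\quad(|\beta|\le2),
$$
$$
e^{-1-\alpha|x|}\le W(x)\le e^{-\alpha|x|},\qquad W\le W_R.
$$
Let $w=W/\int W$. Then $w(\xi)=\alpha^qw_1(\alpha\xi)$ for a fixed, even, positive probability density $w_1$. Put $\Omega(\xi)=(1+\alpha|\xi|)^2$, so that $\int\Omega w\le c$.

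Fix a minimizer, and set $\mu=\tau^*-\tau$ and $\nu=\sigma^*-\sigma$. Then
$$
\|\mathcal H_n(\mu,\nu)\|_{\ell^2}\le2\varepsilon. \tag{4.5}
$$
Write $X=\{x_j\}$, and partition $\mathbb R^q$ into the Voronoi cells $V_j\supset U_j:=U_{x_j}$. Define
$$
v_j=\int_{U_j}(x-x_j)\,d\mu,\qquad M_j=\int_{V_j}d_X^2W_R\,d|\mu|,\qquad N_j=W(x_j)\Big(|\mu(U_j)|+\frac{|v_j|}\alpha\Big)+M_j .
$$
Let $M=\sum M_j$ and $N=\sum N_j=\|\mu\|_X$. For $f\in C^2$, put
$$
[f]_V=\sup_{x\in V}\max_{|\beta|\le2}\frac{\alpha^{|\beta|}|\partial^\beta f(x)|}{W_R(x)},\qquad [f]=[f]_{\mathbb R^q}.
$$
Taylor's formula on $U_j$ and the trivial bound on $V_j\setminus U_j$ give
$$
\left|\int_{V_j}f\,d\mu-f(x_j)\mu(U_j)-\nabla f(x_j)\cdot v_j\right|\le c[f]_{V_j}M_j,\qquad \left|\int_{V_j}f\,d\mu\right|\le c[f]_{V_j}N_j. \tag{4.6}
$$

Off the grid, the error near $x_j$ is not described by a single amplitude. We describe it by a local Fourier transform. Let
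$$
\chi_j(x)=e^{-|x-x_j|^2/(2s^2)},\qquad g_{j,\xi}(x)=\chi_j(x)e^{i\xi\cdot(x-x_j)},\qquad F_j(\xi)=\int_{V_j}g_{j,\xi}\,W\,d\mu .
$$
The roles of the mass on and off the support are played by
$$
I=\sum_j\int|F_j(\xi)|\,w(\xi)\,d\xi,\qquad J=\sum_j\int_{V_j}(1-\chi_j)W\,d|\mu| .
$$
A prime denotes the same object for $\nu$ and $Y=\{y_\ell\}$. Boldface denotes the weighted total, so that $\mathbf I=D_1^{-1/2}I+D_2^{-1/2}I'$, and likewise for $\mathbf J,\mathbf M,\mathbf N$. The left side of (3.3) is $\mathbf N$.

**Lemma 4.1.**

(a) *We have $|F_j(\xi)|+s^{-1}|\nabla F_j(\xi)|\le c\,\Omega(\xi)N_j$, $\ I+J\le cN$, and $N\le c(I+M)$.*

(b) *We have $\mathbf J\le\mathbf I+2\theta$ and $\mathbf N\le c(\mathbf I+\theta)$.*

*Proof.* (a) Since $\alpha\le s\le1$, we have $[Wg_{j,\xi}]\le c\,\Omega(\xi)$. Multiplying $Wg_{j,\xi}$ by a coordinate of $x-x_j$ changes this bound to $cs\,\Omega(\xi)$. So (4.6) gives the first assertion, and hence $I\le cN$. Also $J\le M$, because $1-\chi_j\le d_X^2$ on $V_j$.

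Put $e_j=W(x_j)\mu(U_j)+\nabla W(x_j)\cdot v_j$. By (4.6),
$$
|F_j(\xi)-e_j-iW(x_j)\,\xi\cdot v_j|\le c\,\Omega(\xi)M_j .
$$
The map $(e,v)\mapsto\int|e+i\xi\cdot v|\,w_1(\xi)\,d\xi$ is a norm on $\mathbb C^{1+q}$. After rescaling, this yields
$$
|e_j|+W(x_j)|v_j|/\alpha\le c\int|F_j|\,w+cM_j .
$$
Since $|\nabla W|\le\alpha W\le W/\alpha$, the same bound holds for $N_j$. Now sum over $j$.

(b) Let $\phi(u)=\int w(\xi)e^{i\xi\cdot u}d\xi$. The density $w_1$ has a finite nondegenerate covariance. Its characteristic function has modulus less than $1$ away from the origin and tends to $0$ at infinity. Therefore
$$
\min(1,|u|^2/\alpha^2)\le c\,(1-|\phi(u)|).
$$
Choose unimodular $\zeta_j$ with $\zeta_j\tau(\{x_j\})\ge0$, and define $f(x)=\zeta_jW(x)\chi_j(x)\phi(x-x_j)$ on $V_j$. Then $|\int f\,d\mu|\le I$. The number $S=\int(W_R-|f|)\,d|\mu|$ satisfies $J\le S$ and $M\le cS$.

At each $x_j$ we have $|\tau^*(\{x_j\})|-|\tau(\{x_j\})|\ge\operatorname{Re}\,\zeta_j\mu(\{x_j\})$. Off $X$ we have $|\tau^*|-|\tau|\ge|\mu|-2|\tau|$. Since $|f|=W_R$ on $X$, it follows that
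$$
\int W_R\,d|\tau^*|-\int W_R\,d|\tau|\ \ge\ \operatorname{Re}\int f\,d\mu+S-2\int_{\mathbb R^q\setminus X}W_R\,d|\tau| .
$$
The same inequality holds for $\sigma$. As $(\tau,\sigma)$ is feasible, minimality gives $D_1^{-1/2}S+D_2^{-1/2}S'\le\mathbf I+2\theta$. Together with (a), this proves (b). $\square$

The next lemma is the only place where the finite number of moments matters.

**Lemma 4.2.** *Let $g=\sum_zW(z)\int w(\xi)\,u_{z,\xi}\,d\xi$, where $z$ runs over at most $n^c$ points and*
$$
|u_{z,\xi}(x)|\le n^ce^{-4\alpha|x-z|},\qquad|\mathcal Fu_{z,\xi}(y)|\le n^ce^{-4\alpha|y-\xi|}.
$$
*Then*
$$
\left|\int g\,d\mu+\int\mathcal Fg\,d\nu\right|\le2\varepsilon\|g\|_2+n^{c-C}(N+N').
$$

*Proof.* Estimate $\langle u_{z,\xi},\varphi_{a,b}\rangle$ once in space and once in frequency, and take the geometric mean. This gives the bound $n^ce^{-2\alpha|a-z|-2\alpha|b-\xi|}$. Summing over $z$ and integrating in $\xi$, we get
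$$
|\langle g,\varphi_{a,b}\rangle|\le n^cW(a)W(b)\le n^ce^{-\alpha\varrho},\qquad\varrho=\sqrt{|a|^2+|b|^2}.
$$
By (4.3),
$$
\|\Pi_mg\|_2\le n^c\int_0^\infty e^{-\alpha\varrho-(\varrho-\sqrt{2m})^2/4}\varrho^{2q-1}d\varrho\le n^c(1+m)^ce^{-\alpha\sqrt{2m}} .
$$
Let $\tilde g=\sum_{m\ge n^2}\Pi_mg$. By (4.2) and $\alpha\ge1/n$, the derivatives of order at most $2$ of $\tilde g$ and $\mathcal F\tilde g$ are bounded by $n^ce^{-\sqrt2\alpha n}$. On the other hand,
$$
W_R\ge e^{-1-\alpha R}=e^{-1}n^Ce^{-\sqrt2\alpha n}.
$$
Hence $[\tilde g]+[\mathcal F\tilde g]\le n^{c-C}$, and (4.6) bounds the contribution of $\tilde g$. The contribution of $g-\tilde g$ is at most $2\varepsilon\|g\|_2$ by (4.5). $\square$

Choose measurable unimodular functions $\omega_j$ with $\omega_jF_j=|F_j|$. From now on,
$$
g=\sum_jW(x_j)\int w(\xi)\,\omega_j(\xi)\,g_{j,\xi}\,d\xi. \tag{4.7}
$$
If $p$ is the centered Gaussian probability density with covariance $s^{-2}\mathrm{Id}$, then
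$$
\mathcal Fg_{j,\xi}(y)=s^qe^{-s^2|y-\xi|^2/2}e^{-ix_j\cdot y}=(2\pi)^{q/2}p(y-\xi)e^{-ix_j\cdot y}. \tag{4.8}
$$
Since $\alpha\le s\le1$, Lemma 4.2 applies to $g$.

**Lemma 4.3.** *We have $\left|\int g\,d\mu-I\right|\le c(K/C)N$.*

*Proof.* Let $\phi_j(x)=\int w(\xi)\omega_j(\xi)e^{i\xi\cdot(x-x_j)}d\xi$. Then
$$
g=\sum_iW(x_i)\chi_i\phi_i,\qquad I=\sum_j\int_{V_j}W\chi_j\phi_j\,d\mu,
$$
and $\alpha^{|\beta|}|\partial^\beta(\chi_i\phi_i)(x)|\le ce^{-|x-x_i|^2/(4s^2)}$ for $|\beta|\le2$. Write
$$
g-W\chi_j\phi_j=(W(x_j)-W)\chi_j\phi_j+\sum_{i\ne j}W(x_i)\chi_i\phi_i .
$$
Since $|W(x_j)-W(x)|\le(e^{\alpha|x-x_j|}-1)W(x)$, the first term has $[\,\cdot\,]_{V_j}\le c\alpha s\le cK/C$.

For $x\in V_j$, the points $x_i$ with $i\ne j$ are $C\alpha$-separated and lie at distance at least $C\alpha/2$ from $x$. So the second term has $[\,\cdot\,]_{V_j}$ at most
$$
c\sup_{x\in V_j}\sum_{i\ne j}e^{\alpha|x-x_i|-|x-x_i|^2/(4s^2)}\le c\sup_{x\in V_j}\sum_{i\ne j}\Big(\frac s{|x-x_i|}\Big)^{q+1}\le c(K/C)^{q+1}.
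$$
Now apply (4.6). $\square$

Finally, we record a symmetry. We have $|h_{\mathbf k}(\bar\nu,\bar\mu)|=|h_{\mathbf k}(\mu,\nu)|$. Since $w$ is even, conjugating a measure does not change $I,J,M,N$. Thus every estimate for $I$ derived from (4.5) has a counterpart for $I'$, with the two components exchanged.

## 5. Proofs of the theorems

**Proof of Theorem 3.1.** We must bound $\int\mathcal Fg\,d\nu$ without losing a constant factor. By (4.8) and the identity $W(x_j)w(y)=w(x_j)W(y)$,
$$
\mathcal Fg(y)=(2\pi)^{q/2}W(y)\sum_jw(x_j)\vartheta_j(y)e^{-ix_j\cdot y},\qquad\vartheta_j=\frac{(\omega_jw)*p}{w}.
$$
The inequality $w(y-\zeta)\le e^{\alpha|\zeta|}w(y)$ and the derivative bounds for $W$ give
$$
|\vartheta_j|\le\int e^{\alpha|\zeta|}p(\zeta)\,d\zeta\le1+\frac cK,\qquad|\partial^\beta\vartheta_j|\le cs^{|\beta|}\quad(|\beta|\le2). \tag{5.1}
$$

Tile $\mathbb R^q$ by cubes of side $r$. Each contains at most $D_1r^q$ points of $X$. So for continuous $H\ge0$,
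$$
\sum_jw(x_j)H(x_j)\le D_1e^{\alpha r\sqrt q}\int w(x)\sup_{|v|\le r\sqrt q}H(x+v)\,dx .
$$
We have $\alpha r\le sr\le K/C\le1$. Using Lemma 4.1(a) for $\nu$ and the evenness of $w$, we obtain
$$
\sum_jw(x_j)\le D_1\Big(1+\frac{cK}C\Big),\qquad\sum_jw(x_j)\Omega(x_j)\le cD_1, \tag{5.2}
$$
$$
\sum_jw(x_j)|F'_\ell(-x_j)|\le D_1\left(\int|F'_\ell|\,w+\frac{cK}CN'_\ell\right). \tag{5.3}
$$

On the cell $V'_\ell$, split
$$
\vartheta_j=(1-\chi'_\ell)\,\vartheta_j+\chi'_\ell\,\vartheta_j(y_\ell)+\chi'_\ell\,\big(\vartheta_j-\vartheta_j(y_\ell)\big).
$$
We estimate the three resulting contributions to $(2\pi)^{-q/2}\int\mathcal Fg\,d\nu$.

- By (5.1), the first is at most $(1+c/K)\,J'\sum_jw(x_j)$.
- The second is at most $(1+c/K)\sum_\ell\sum_jw(x_j)|F'_\ell(-x_j)|$.
- By (5.1), the function $W(y)\chi'_\ell(y)(\vartheta_j(y)-\vartheta_j(y_\ell))e^{-ix_j\cdot y}$ has $[\,\cdot\,]\le cs^2\Omega(x_j)$. By (4.6) and (5.2), the third is therefore at most $cs^2D_1N'$.

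Combining these with (5.2), (5.3), $I'+J'\le cN'$ and $s^2\le K/C$, we find
$$
\left|\int\mathcal Fg\,d\nu\right|\le(2\pi)^{q/2}D_1\left(I'+J'+c\Big(\frac1K+\frac KC\Big)N'\right). \tag{5.4}
$$

Next, $\|g\|_\infty\le c$ by separation, and $\|g\|_1\le cs^q\sum_jW(x_j)\le cK^qD_1$ by (5.2). Hence $\|g\|_2\le cK^{q/2}D_1^{1/2}$. By (3.2), $(2\pi)^{q/2}D_1^{1/2}\le\kappa D_2^{-1/2}$. Lemmas 4.2 and 4.3, together with (4.4) and (5.4), now give
$$
D_1^{-1/2}I\le\kappa D_2^{-1/2}(I'+J')+\Delta\mathbf N+cK^{q/2}\varepsilon,\qquad\Delta=c\Big(\frac1K+\frac KC\Big)+n^{c-C}.
$$
Add the symmetric inequality and use Lemma 4.1(b):
$$
\mathbf I\le\kappa(\mathbf I+\mathbf J)+2\Delta\mathbf N+cK^{q/2}\varepsilon\le(2\kappa+c\Delta)(\mathbf I+\theta)+cK^{q/2}\varepsilon .
$$
Choose first $K$ and then $C$ so large that $c\Delta\le(1-2\kappa)/2$ for all $n\ge2$. All the quantities are finite, so
$$
\mathbf N\le c(\mathbf I+\theta)\le\frac{cK^{q/2}}{1-2\kappa}(\varepsilon+\theta).
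$$
For $C$ large enough, this is (3.3). $\square$

**Proof of Theorem 3.2.** Take $K=1$, so that $s=\alpha$. We split $g$ into a part that is small in frequency and a part that is small in space.

Tile $\mathbb R^q$ by cubes $Q_z$ of side $1/\alpha$ with centers $z\in\alpha^{-1}\mathbb Z^q$, and keep those that meet $X$. Then
$$
g=\sum_zW(z)\int w(\xi)\,u_{z,\xi}\,d\xi,\qquad u_{z,\xi}=\sum_{x_j\in Q_z}\frac{W(x_j)}{W(z)}\,\omega_j(\xi)\,g_{j,\xi}.
$$
Let $k$ be the centered Gaussian probability density with covariance $\alpha^2\mathrm{Id}$. Convolution with $k$ multiplies $e^{-i(x_j-z)\cdot y}$ by $e^{-\alpha^2|x_j-z|^2/2}\ge e^{-q/8}$. So (4.8) can be written as
$$
\mathcal Fu_{z,\xi}(\xi+y)=\alpha^qe^{-\alpha^2|y|^2/2}e^{-iz\cdot y}(k*G)(y),\qquad G(y)=\sum_{x_j\in Q_z}\lambda_je^{-i(x_j-z)\cdot y}, \tag{5.5}
$$
where the $\lambda_j$ depend on $\xi$ and satisfy $|\lambda_j|\le c$. Expanding the fourth power gives
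$$
\int|G(b)|^4e^{-\alpha^2|b|^2/8}db\le c\alpha^{-q}\sum_{z_1,\dots,z_4\in X\cap Q_z}e^{-2|z_1+z_2-z_3-z_4|^2/\alpha^2}\le c\alpha^{-4q}D_1^3 . \tag{5.6}
$$
For the last step, take a cubic grid with cells of diameter $\alpha$. Let $n_m$, $m\in\mathbb Z^q$, count the pairs whose sum lies in cell $m$. The sum over quadruples is at most
$$
c\sum_{m,m'}e^{-|m-m'|}n_mn_{m'}\le c\sum_mn_m^2\le cE_\alpha(X\cap Q_z)\le c\alpha^{-3q}D_1^3 .
$$

For $t>0$, let $G_0=G\,\mathbf 1_{\{|G|\le t\alpha^{-q}\}}$ and $G_1=G-G_0$. Replacing $G$ by $G_0$ and $G_1$ in (5.5) defines $u^{(0)}_{z,\xi}$ and $u^{(1)}_{z,\xi}$, and hence a splitting $g=g^{(0)}+g^{(1)}$. A Gaussian integration shows that, for $\iota=0,1$,
$$
u^{(\iota)}_{z,\xi}(z+x)=\frac{\alpha^qe^{i\xi\cdot(z+x)}}{(2\pi(1+\alpha^4))^{q/2}}\int G_\iota(b)\exp\left(\frac{ib\cdot x-\alpha^2(|b|^2+|x|^2)/2}{1+\alpha^4}\right)db. \tag{5.7}
$$
Use $|G_0|\le t\alpha^{-q}$ in (5.5). Use $|G_1|\le t^{-3}\alpha^{3q}|G|^4$ and (5.6) in (5.7). For $|\beta|\le2$ this gives
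$$
\alpha^{|\beta|}\big|\partial^\beta\mathcal Fu^{(0)}_{z,\xi}(y)\big|\le ct\,\Omega(z)e^{-4\alpha|y-\xi|},\qquad
\alpha^{|\beta|}\big|\partial^\beta u^{(1)}_{z,\xi}(x)\big|\le ct^{-3}D_1^3\,\Omega(\xi)e^{-4\alpha|x-z|}.
$$
We also have
$$
\sum_zW(z)\Omega(z)\le c,\qquad\int w(\xi)e^{-4\alpha|y-\xi|}d\xi\le cW(y),\qquad\sum_zW(z)e^{-4\alpha|x-z|}\le cW(x).
$$
Consequently
$$
[\mathcal Fg^{(0)}]\le ct,\qquad\|g^{(0)}\|_2\le ct\|W\|_2\le ct\alpha^{-q/2},\qquad[g^{(1)}]\le ct^{-3}D_1^3 .
$$

Since $|G_0|\le|G|\le n^c$, formulas (5.5) and (5.7) show that Lemma 4.2 applies to $g^{(0)}$. Write
$$
\int g\,d\mu=\int g^{(1)}d\mu-\int\mathcal Fg^{(0)}d\nu+\left(\int g^{(0)}d\mu+\int\mathcal Fg^{(0)}d\nu\right).
$$
By (4.6) and Lemmas 4.2 and 4.3,
$$
I\le c\big(t^{-3}D_1^3+C^{-1}\big)N+ctN'+ct\alpha^{-q/2}\varepsilon+n^{c-C}(N+N').
$$
Put $\gamma=(D_1D_2)^{3/8}\le C^{-3/8}$ and $t=\gamma(D_1/D_2)^{1/2}$. Then $t^{-3}D_1^3=\gamma$ and $D_1^{-1/2}t=\gamma D_2^{-1/2}\le\alpha^{-q/2}$. Divide by $D_1^{1/2}$, use (4.4), and add the symmetric inequality:
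$$
\mathbf I\le\big(cC^{-3/8}+n^{c-C}\big)\mathbf N+c\alpha^{-q}\varepsilon .
$$
Since $\mathbf N\le c(\mathbf I+\theta)$, the theorem follows for large $C$. $\square$

**Proof of Theorem 3.3(a).** Under the first hypothesis, choose $r$ so that $D_1=\mathcal D_r(X)$ and $D_2=\mathcal D_r(Y)$ satisfy (3.2) for some $\kappa<1/2$. Take $C$ from Theorem 3.1. Then take $\alpha\le\min(1/C,1/(Cr))$ so small that both sets are $C\alpha$-separated.

Under the second hypothesis, take $C$ from Theorem 3.2. Choose $\alpha\le1/C$ so that both sets are $C\alpha$-separated and (3.4) holds with $D_1=\mathcal A_\alpha(X)$ and $D_2=\mathcal A_\alpha(Y)$.

Let $\tau_n,\sigma_n$ be the restrictions of $\tau,\sigma$ to $B_{3n}$. By (4.1) with $t=\log2$,
$$
\sum_{|\mathbf k|_1<n^2}\psi_{\mathbf k}(x)^2\le c\,2^{n^2}e^{-|x|^2/3}\le ce^{-|x|^2/4},\qquad|x|>3n .
$$
The sets are separated and the coefficients are bounded. Hence $\|\mathbf d-\mathcal H_n(\tau_n,\sigma_n)\|_{\ell^2}\le e^{-2n}$ for large $n$.

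Apply the relevant theorem to $\tau_n,\sigma_n$ and the sets $X\cap B_R$, $Y\cap B_R$. Here $\theta=O(n^qe^{-\alpha R})$, so
$$
\|\tau^*-\tau_n\|_{X\cap B_R}+\|\sigma^*-\sigma_n\|_{Y\cap B_R}=O\big(n^{q+C}e^{-\sqrt2\alpha n}\big). \tag{5.8}
$$
Since $W\ge e^{-1-\alpha\rho}$ on $B_\rho$, this implies (3.5). $\square$

**Proof of Theorem 3.3(b).** Suppose that $(2\pi)^qD_1D_2<1/4$ and that two mixtures in the class have the same moments. After enlarging $D_1,D_2$ slightly, we can choose the parameters in the proof of (a) to serve both. The two programs then coincide. By (5.8) and (4.6), their minimizers converge to each of the two mixtures against compactly supported $C^2$ functions. So the mixtures are equal.

For the converse it suffices to treat $(2\pi)^qD_1D_2=1/4$. Let $\Lambda$ be a lattice of density $2D_1$. Its dual $\Lambda^*=\{y:y\cdot\Lambda\subset2\pi\mathbb Z\}$ has density $2D_2$. With $b=2(2\pi)^{q/2}D_1$, the Poisson summation formula reads
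$$
\sum_{x\in\Lambda}f(x)=b\sum_{y\in\Lambda^*}\mathcal Ff(y).
$$
Take sublattices $\Lambda_0\subset\Lambda$ and $\Gamma_0\subset\Lambda^*$ of index $2$, and write $\delta_Z=\sum_{z\in Z}\delta_z$. The distinct mixtures
$$
\big(\delta_{\Lambda_0},\,-b\,\delta_{\Gamma_0}\big)\qquad\text{and}\qquad\big(-\delta_{\Lambda\setminus\Lambda_0},\ b\,\delta_{\Lambda^*\setminus\Gamma_0}\big) \tag{5.9}
$$
belong to the class and have the same moments of all degrees. $\square$

## 6. Application to point sources on a background of fringes

**Counting.** In Theorem 3.3(a), suppose that $|a_x|\ge a>0$ for all $x\in X$. Fix $0<\delta<1$ and take $\rho=(1-\delta)\sqrt2\,n$. The right side $e_n$ of (3.5) then tends to zero exponentially.

For $u\in B_{\rho-3\alpha}$, consider the $\tau^*$-mass of the open ball of radius $2\alpha$ about $u$. It has modulus at most $e_n$ if $\operatorname{dist}(u,X)\ge3\alpha$, and it is within $e_n$ of $a_u$ if $u\in X$. Once $e_n<a/2$, thresholding at $a/2$ therefore leaves one cluster around each source in this region, and nothing away from the sources. The estimate (3.5) also bounds the errors in mass and barycenter near each source. The fringes are counted in the same way from $\sigma^*$.

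**Minimum separation.** In dimensions one and two the threshold can be stated in terms of separation alone.

**Corollary 6.1.** *The Hermite moments are injective on the mixtures with $\eta$-separated $X$ and $\eta'$-separated $Y$ if and only if*
$$
\eta\eta'>8\pi\quad(q=1),\qquad\qquad\eta\eta'>8\pi/\sqrt3\quad(q=2).
$$
*In these ranges Theorem 3.3(a) applies.*

*Proof.* An $\eta$-separated set has upper density at most $1/\eta$ on the line. In the plane the bound is $2/(\sqrt3\eta^2)$, by the optimality of the hexagonal packing [9]. Sufficiency thus follows from Theorem 3.3.

For necessity it is enough to treat the case of equality, using (5.9). On the line, take $\Lambda_0=\eta\mathbb Z$, $\Lambda=\frac12\Lambda_0$ and $\Gamma_0=(8\pi/\eta)\mathbb Z$. In the plane, let $\Lambda_0$ be hexagonal with minimal distance $\eta$, and let $\Lambda$ contain it with index $2$. Then $\Lambda$ has index $2$ in $\frac12\Lambda_0$, so $\Gamma_0=2\Lambda_0^*$ has index $2$ in $\Lambda^*$. Its minimal distance is $8\pi/(\sqrt3\eta)$. $\square$

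**Dense sources.** Let $q=1$, let $h>0$ be arbitrary, and let $X$ consist of the points
$$
x_j=h\left(j+\tfrac13\{\sqrt2\,j^2\}\right),\qquad j\in\mathbb Z,
$$
where braces denote the fractional part. This set is separated and has density $1/h$. We show that $\mathcal A_\alpha(X)\to0$. The implied constants below may depend on $h$.

Let $\alpha<h/3$, and suppose that $|x_{j_1}+x_{j_2}-x_{j_3}-x_{j_4}|\le\alpha$ for four points in an interval of length $1/\alpha$. Then $j_1+j_2=j_3+j_4$. With $u=j_1-j_3$ and $v=j_1-j_4$, the number $2\sqrt2\,uv$ is within $3\alpha/h$ of an integer, and $|u|,|v|=O(1/\alpha)$.

Since $2\sqrt2$ is badly approximable, distinct possible values of $uv$ differ by at least a constant times $1/\alpha$. So there are $O(1/\alpha)$ such values. By the divisor bound there are $O(\alpha^{-3/2})$ pairs $(u,v)$, including those with $uv=0$. Hence $E_\alpha=O(\alpha^{-5/2})$ uniformly in the interval, and $\mathcal A_\alpha(X)=O(\alpha^{1/6})$.

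By (2.2), Theorem 3.3(a) applies to this $X$ together with every separated $Y$, including an arbitrarily dense lattice.

## 7. Final remarks

The sharpness of the constant $1/4$ concerns sources that may lie anywhere in $\mathbb R^q$. We do not claim it when all sources are known to lie in a ball of radius smaller than $\sqrt2\,n$. For instance, plane waves known to have low frequency can simply be filtered out.

The parameters of the program require prior bounds on the separations and densities. With noisy data, the bound (3.3) at a point $x$ carries a factor of order $e^{\alpha|x|}$. A small $\alpha$ therefore favors stability, while a larger $\alpha$ suppresses distant sources faster. The smallest separation allowed by Theorem 3.1 is of order $(\log n)/n$, compared with $1/n$ for a single component in [4]. We have not determined whether the logarithm can be removed.

## References

1. K. Aldahleh, A. Iosevich, J. Iosevich, J. Jaimangal, A. Mayeli and S. Pack. Additive energy, uncertainty principle and signal recovery mechanisms. arXiv:2504.14702.
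2. E. J. Candès and C. Fernandez-Granda. Super-resolution from noisy data. *J. Fourier Anal. Appl.* 19:1229–1254, 2013.
3. E. J. Candès and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* 67:906–956, 2014.
4. C. K. Chui and H. N. Mhaskar. A Fourier-invariant method for locating point-masses and computing their attributes. arXiv preprint, July 2017.
5. C. K. Chui and H. N. Mhaskar. A unified method for super-resolution recovery and real exponential-sum separation. arXiv:1707.09428.
6. D. L. Donoho and X. Huo. Uncertainty principles and ideal atomic decomposition. *IEEE Trans. Inform. Theory* 47:2845–2862, 2001.
7. D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* 49:906–931, 1989.
8. M. Elad and A. M. Bruckstein. A generalized uncertainty principle and sparse representation in pairs of bases. *IEEE Trans. Inform. Theory* 48:2558–2567, 2002.
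9. L. Fejes Tóth. Über die dichteste Kugellagerung. *Math. Z.* 48:676–684, 1943.
10. C. Fernandez-Granda, G. Tang, X. Wang and L. Zheng. Demixing sines and spikes: robust spectral super-resolution in the presence of outliers. arXiv:1609.02247.
11. G. B. Folland. *Harmonic Analysis in Phase Space*. Princeton University Press, 1989.
12. N. Lev and A. Olevskii. Quasicrystals and Poisson's summation formula. *Invent. Math.* 200:585–606, 2015.
13. Y. Li and Y. Chi. Stable separation and super-resolution of mixture models. arXiv:1506.07347.
14. B. F. Logan. *Properties of high-pass signals*. Ph.D. thesis, Columbia University, 1965.
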